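\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers, sort&compress]{natbib}
\usepackage{hyperref}

\title{\textbf{Graph Search with Noisy and Corrupted Distance Predictions:\\ A Tight Cubic Exponent for Goal-Reaching Tasks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Down}{\mathrm{Down}}
\newcommand{\Up}{\mathrm{Up}}

\begin{document}

\maketitle

\begin{abstract}
A learned distance-to-goal function tends to be slightly wrong almost everywhere and badly wrong in a few places. We determine what such a function is worth to an agent that must walk to a hidden goal in an unknown undirected graph. Suppose the predictions are within $\epsilon$ of the true distances except at $k$ vertices, where they are arbitrary. Under such errors, the existing guarantees for graph search with predictions grow with the size of the graph. We give a deterministic agent, Footprint Search, that reaches the goal in $O(\OPT+k^3)$ moves for every fixed $\epsilon$ and maximum degree $\Delta$, where $\OPT$ is the initial distance to the goal. The agent knows neither $\epsilon$ nor $k$. We prove that the exponent $3$ is optimal for every $\epsilon\ge 1/2$, that is, for all noise that rounding cannot remove: on graphs of maximum degree three, every randomized agent can be forced to make $\Omega(k^3/\log^7k)$ moves although $\OPT=O(\log^3k)$. The coefficient of $\OPT$ in our bound is of order $\Delta^{\lfloor2\epsilon\rfloor}$, and this too is optimal for every fixed $\epsilon$.
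\end{abstract}

\section{Introduction}

An agent that pursues a distant goal in a large environment cannot afford to look everywhere. It needs an estimate of how far each state is from the goal, and goal-conditioned reinforcement learning supplies one in the form of a value function \cite{kaelbling1993,wang2023}. If the estimate is exact, walking downhill solves the task. Learned estimates have two kinds of error: small inaccuracies at most states, and gross mistakes at a few, such as the spurious shortcuts observed when planning with learned distances \cite{eysenbach2019}. The agent resembles a driver in a country where the distances on all road signs are approximate and some signs have been repainted. We ask how long the journey must take.

Banerjee, Cohen-Addad, Gupta and Li \cite{banerjee2023} formalized this task as graph searching with predictions. On an unknown tree of maximum degree $\Delta$, their agent pays $O(\OPT+\Delta\cdot\mathrm{ERR})$, where $\mathrm{ERR}$ counts the predictions that are not exactly right. They left the extension to general graphs as an open problem. DePavia, Tani and Vakilian \cite{depavia2024} gave a bound for general graphs in terms of the magnitudes of the errors.

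Three difficulties separate these results from a guarantee for learned predictions. First, small errors at most vertices make both bounds proportional to the number of vertices, which is the cost of searching with no predictions. Second, in a graph with cycles, a region that hangs off the true route may have a route of its own, so exploring it need not expose any error. Finally, noise and corruption interact. Under noise, no single edge tells the agent whether it is descending at the full rate, and a corrupted region can exploit this by giving up a little slope at a time.

This paper solves the problem on general undirected graphs with both kinds of error present. Let $k$ count the predictions that are off by more than $\epsilon$. For fixed $\Delta\ge3$ and $\epsilon\ge1/2$, we show that
\[
O(\OPT+k^3)\ \text{ moves suffice, and }\ \Omega(k^3/\log^7k)\ \text{ can be necessary when }\OPT=O(\log^3k).
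\]
These are Theorems~\ref{thm:upper} and~\ref{thm:lower}. Theorem~\ref{thm:noise} shows that our coefficient of $\OPT$ has the optimal dependence on the degree.

The main tool is a test of whether a vertex deserves to be a waypoint. From the vertex, follow every walk along which the prediction falls at unit rate, and then every walk along which it rises at unit rate. Each walk gets one allowance for noise over its whole length. We call the set reached the \emph{footprint}. By the triangle inequality, the footprint of a suitable vertex on a hidden route either consists of corrupted vertices, and so is small, or leads to a lower prediction. On the other hand, only $O(k^2)$ vertices of the whole graph have a small footprint. The agent can therefore afford to flood through all of them, at $O(k)$ moves per test.

We describe the setting and the agent next, and then give the proofs and discuss earlier work.

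\section{Preliminaries and Problem Setting}

We use the exploration model of \cite{banerjee2023}, with a more tolerant measure of error.

\subsection{Goal-reaching in an unknown graph}

An instance is a tuple $(G,s_0,g,\hat d)$, where:
\begin{itemize}
\item $G=(V,E)$ is a finite, connected, undirected graph of maximum degree at most $\Delta$, with $\Delta\ge2$.
\item $s_0\in V$ is the start and $g\ne s_0$ is the goal.
\item $\hat d:V\to\mathbb R$ is a fixed prediction of the distance $d(v)=\dist(v,g)$.
\end{itemize}
The agent initially knows only $\Delta$. On visiting a vertex, it learns whether this is the goal, and it learns the names and predictions of the vertex and its neighbors. A move traverses one edge. The cost is the number of moves until the first visit to $g$, and $\OPT=d(s_0)$. The \emph{known graph} consists of all edges with a visited endpoint. Distance in the known graph is called \emph{known distance}, and is at least the true distance.

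\subsection{Predictions and their errors}

For $\epsilon\ge0$, let
\[
k_\epsilon=\bigl|\{v\in V:|\hat d(v)-d(v)|>\epsilon\}\bigr|.
\]
Both the small and the large errors may be adversarial. It is convenient to make the predictions integral and the noise one-sided. For an integer $w\ge0$, put
\begin{equation}\label{eq:round}
f(v)=\bigl\lfloor\hat d(v)-(w-1)/2\bigr\rfloor .
\end{equation}
Call $v$ an \emph{inlier} if
\begin{equation}\label{eq:inlier}
d(v)-w\le f(v)\le d(v),
\end{equation}
and an \emph{outlier} otherwise. If $w=\lfloor2\epsilon\rfloor$ and $|\hat d(v)-d(v)|\le\epsilon$, then the number being rounded in \eqref{eq:round} lies strictly between $d(v)-w$ and $d(v)+1$. So for this $w$ there are at most $k_\epsilon$ outliers. In particular, noise below $1/2$ disappears on rounding.

\subsection{The challenge of noise combined with outliers}

Without outliers, every vertex has the goal or a smaller value of $f$ within distance $w+1$, so a bounded lookahead suffices. Outliers can conceal a stretch of $k$ consecutive vertices of the true route, and can make it appear to lead uphill. A lookahead of depth $k$ takes exponentially many moves. The agent must discard nearly all uphill directions, without knowing whether the prediction at its own position is reliable.

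\section{Framework of Footprint Search}

The agent has two levels. A search procedure moves toward smaller predictions, and a repair procedure takes over when the search is stuck. In this section the agent is given the integer $w$ and a bound $K\ge0$ on the number of outliers. The proof of Theorem~\ref{thm:upper} removes both inputs. Set
\[
r=3w+1,\qquad R=r+K.
\]
Each procedure begins and ends at the vertex passed to it, and everything stops as soon as $g$ is visited. To \emph{tour} the ball of radius $j$ about a vertex is to follow all walks of length at most $j$ from it, depth first. There are at most $2\Delta^j$ such walks, and the tour takes at most $4\Delta^j$ moves.

\subsection{Footprint test}

A walk $v_0,\dots,v_j$, with $j\ge0$, is
\begin{align*}
\text{\emph{descending}}&\quad\text{if } |f(v_i)-f(v_0)+i|\le w\ \text{ for all } i\le j,\\
\text{\emph{ascending}}&\quad\text{if } |f(v_i)-f(v_0)-i|\le w\ \text{ for all } i\le j.
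\end{align*}
Let $\Down(x)$ and $\Up(x)$ be the sets of endpoints of the descending and ascending walks from $x$. Both contain $x$. The footprint of $x$ is
\[
F(x)=\bigcup_{y\in\Down(x)}\Up(y),
\]
and $x$ is \emph{thin} if $|F(x)|\le K$.

The procedure $\textsc{Test}(x)$ decides whether $x$ is thin. Call the quantity inside the absolute value above the \emph{offset}. A step from $v$ to $v'$ changes it by $f(v')-f(v)+1$ on a descending walk, and by $f(v')-f(v)-1$ on an ascending walk. Walks of each kind are therefore walks in a directed graph on pairs (vertex, offset), with offsets in $\{-w,\dots,w\}$. The agent can search these graphs depth first, at two moves per pair, because it can retrace any edge.

The first stage of the test searches the descending graph from $(x,0)$. The second stage repeats this traversal and, at each vertex $y$ on it, searches the ascending graph from $(y,0)$, skipping the pairs already searched in that stage. If the test reaches $K+1$ distinct vertices, it backtracks to $x$ and reports that $x$ is not thin. Otherwise it has listed $F(x)$. It uses at most $(2w+1)(K+1)$ pairs of each kind, and hence at most
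\begin{equation}\label{eq:testcost}
6(2w+1)(K+1)\ \text{ moves.}
\end{equation}

\subsection{Repair procedure: climbing and flooding}

The procedure $\textsc{Flood}(x)$ tests $x$, unless this was done before, and spreads to all neighbors if $x$ is thin.

Flooding alone cannot follow a route on which the predictions are very large. The procedure $\textsc{Scan}(c)$ crosses such a stretch. It grows a connected set $U$ from $\{c\}$. A vertex $u\notin U$ adjacent to $U$ has the \emph{score}
\begin{equation}\label{eq:score}
\max\Bigl\{\min_{0\le i\le j}\bigl(f(v_i)-i\bigr)\ :\ c=v_0,\dots,v_j=u\text{ is a walk with }v_0,\dots,v_{j-1}\in U\Bigr\},
\end{equation}
which the agent can compute from the known graph. While $|U|<K$, the agent picks a vertex of largest score, walks to it through $U$, adds it to $U$, and returns to $c$. It then starts a flood at every vertex in or adjacent to $U$.

The procedure $\textsc{Expand}(a)$ scans every vertex within distance $r$ of $a$. One of these vertices is closer to the goal than $a$ by a margin that absorbs the noise.

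\subsection{Search procedure: descending through subgoals}

A vertex is \emph{near} $v$ if its current known distance from $v$ is at most $R$. Two vertices $u,u'$ are in \emph{conflict} if $|f(u)-f(u')|$ exceeds their known distance by more than $w$. By \eqref{eq:inlier} and the triangle inequality, two inliers are never in conflict.

The procedure $\textsc{Search}(v)$ recursively takes nearby vertices with smaller predictions as subgoals. When none is left it expands $v$, and then the endpoints of nearby conflicts. Algorithm~\ref{alg:main} gives the details. Note that $f$ strictly decreases along the stack of open calls of \textsc{Search}, and that the repair procedures never call \textsc{Search}.

\begin{algorithm}[ht]
\caption{Footprint Search with parameters $w$ and $K$}
\label{alg:main}
\begin{algorithmic}[1]
\State Walk depth first from $s_0$ through $K+1$ distinct vertices, counting $s_0$.
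\Statex On reaching each of them, call \textsc{Search} on it unless it is already marked as entered.
\Procedure{Search}{$v$}
  \State Mark $v$ as \emph{entered}, and tour the ball of radius $w$ about $v$.
  \Loop
    \If{some unentered $u$ near $v$ has $f(u)<f(v)$}
      \State Walk to such a $u$ of least known distance, call $\textsc{Search}(u)$, and walk back.
    \ElsIf{$v$ is not expanded}
      \State Call $\textsc{Expand}(v)$.
    \ElsIf{two unexpanded vertices near $v$ are in conflict}
      \State For each of the two, walk to it, call \textsc{Expand} on it, and walk back.
    \Else
      \State \Return
    \EndIf
  \EndLoop
\EndProcedure
\Procedure{Expand}{$a$}
  \State Mark $a$ as \emph{expanded}. Tour the ball of radius $r$ about $a$, calling \textsc{Scan} on each of its vertices.
\EndProcedure
\Procedure{Scan}{$c$}
  \State Mark $c$ as \emph{scanned}, and set $U\gets\{c\}$.
  \State While $|U|<K$, visit a vertex of largest score \eqref{eq:score} and add it to $U$.
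  \State Walk around a spanning tree of $U$, calling \textsc{Flood} at every vertex in or adjacent to $U$.
\EndProcedure
\Procedure{Flood}{$x$}
  \If{$x$ is not marked as \emph{tested}}
    \State Mark $x$ as tested, and run $\textsc{Test}(x)$.
    \State If $x$ is thin, then for each neighbor $y$ step to $y$, call $\textsc{Flood}(y)$, and step back.
  \EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first bound the cost of Footprint Search. We then prove one lower bound for each of the two terms in that cost. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in this section are absolute.

\subsection{Upper bound on general graphs}

The lemmas of this subsection concern a run of Algorithm~\ref{alg:main} with adequate parameters.

\begin{assumption}[Adequate Parameters]\label{ass:k}
The number $k$ of outliers, as defined by \eqref{eq:round} and \eqref{eq:inlier}, is at most $K$.
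\end{assumption}

The theorem does not need this assumption, because the agent can search for the parameters.

\begin{theorem}[Cubic Upper Bound]\label{thm:upper}
There is a deterministic agent, knowing only $\Delta$, with the following guarantee. On every instance, and simultaneously for every $\epsilon\ge0$, its cost is
\[
O\Bigl((w+1)^3\bigl(\Delta^{w}\,\OPT+\Delta^{4w+3}\,k_\epsilon^3\bigr)\Bigr),\qquad w=\lfloor2\epsilon\rfloor .
\]
\end{theorem}

The proof uses five lemmas. The first limits how far a flood can spread. The next three show that repair succeeds, and the last counts the moves. Throughout, we write
\[
\Phi(v)=f(v)+d(v).
\]

\begin{lemma}[Few Vertices Are Thin]\label{lem:thin}
The graph has at most $k+(\Delta k+1)K$ thin vertices.
\end{lemma}

\begin{proof}
Let $x$ be a thin inlier. Take a shortest path from $x$ to $g$, and let $x=v_0,\dots,v_j=y$ be its longest initial segment of inliers. Then $y$ is the goal or a neighbor of an outlier, which leaves at most $\Delta k+1$ possibilities for $y$.

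On this segment $d(v_i)=d(x)-i$, and any two values of $f-d$ differ by at most $w$. So the segment is a descending walk and its reversal is an ascending walk. Hence $x\in\Up(y)\subseteq F(x)$, and in particular $|\Up(y)|\le K$. The thin inliers are thus covered by at most $\Delta k+1$ sets of size at most $K$. At most $k$ thin vertices are outliers.
\end{proof}

\begin{lemma}[Coverage of a Scan]\label{lem:scan}
Let $C(c)$ be the set of endpoints of walks $c=v_0,\dots,v_j$ that satisfy $f(v_i)>d(c)+i$ for all $i\le j$. Under Assumption~\ref{ass:k}, the set $U$ built by $\textsc{Scan}(c)$ contains $C(c)$.
\end{lemma}

\begin{proof}
On such a walk $f(v_i)>d(c)+i\ge d(v_i)$. So $C(c)$ consists of outliers, and $|C(c)|\le K$. If $C(c)$ is nonempty it contains $c$, so initially $U\subseteq C(c)$.

Suppose that at some point $U$ is a proper subset of $C(c)$. Then $|U|<K$, so another vertex is added. Take a walk as in the statement that ends outside $U$. Its first vertex outside $U$ has score greater than $d(c)$. The added vertex therefore also has score greater than $d(c)$, which places it in $C(c)$. Thus $U$ stays inside $C(c)$ until the two sets are equal.
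\end{proof}

\begin{lemma}[Outcome of a Failed Test]\label{lem:test}
Suppose Assumption~\ref{ass:k} holds, $x$ is not thin, and $\Phi(x)<2\theta-2w$ for an integer $\theta$. Then a completed run of $\textsc{Test}(x)$ visits every vertex of some walk from $x$ to a vertex $z$ such that:
\begin{enumerate}
\item $f(z)<\theta$, and every vertex before $z$ on the walk is an outlier;
\item either $z=x$, or $d(z)\le\Phi(x)+w+1-\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Along a descending walk of length $j$, the value of $f$ falls by at least $j-w$ and $d$ rises by at most $j$. Hence
\begin{equation}\label{eq:phi}
\Phi(y)\le\Phi(x)+w\qquad\text{for all }y\in\Down(x).
\end{equation}
If such a $y$ has $f(y)\ge\theta$, then $f(y)-d(y)=2f(y)-\Phi(y)>w$. Along an ascending walk of length $j$, the value of $f$ rises by at least $j-w$ and $d$ rises by at most $j$. So $f>d$ throughout $\Up(y)$. We have shown that if $y\in\Down(x)$ and $f(y)\ge\theta$, then $\Up(y)$, including $y$, consists of outliers.

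Since $|F(x)|>K\ge k$, some vertex of $\Down(x)$ has $f<\theta$. Also, at most $K$ vertices of $\Down(x)$ have $f\ge\theta$. The first stage of the test reaches either all of $\Down(x)$ or $K+1$ of its vertices, so it reaches a vertex with $f<\theta$. Let $z$ be the first one, and take the depth-first search path to it. The earlier vertices of this path have $f\ge\theta$ and are outliers. If $z\ne x$, let $y$ be its predecessor. Then \eqref{eq:phi} gives
\[
d(z)\le d(y)+1=\Phi(y)-f(y)+1\le\Phi(x)+w-\theta+1.\qedhere
\]
\end{proof}

\begin{lemma}[An Inlier Is Never Abandoned]\label{lem:key}
Under Assumption~\ref{ass:k}, a call $\textsc{Search}(v)$ at an inlier $v$ never returns.
\end{lemma}

\begin{proof}
Suppose otherwise, and consider the first moment at which such a call returns. All statements below refer to this moment. The goal is unvisited, $v$ is expanded, and all calls of the repair procedures have finished. Let $\theta=f(v)$, and call a vertex \emph{low} if it has $f<\theta$.

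Every low vertex near $v$ has been entered, since the call is returning. The open calls are at vertices with $f\ge\theta$, so the call at a low vertex has already returned. That vertex is therefore expanded, and by the choice of the moment it is an outlier. Moreover, an inlier with $d<\theta$ would be low. This gives the first two of the following facts. The third is part of the condition for returning.
\begin{enumerate}
\item[(a)] Every low vertex near $v$ is expanded.
\item[(b)] Every vertex near $v$ with $f<\theta$ or $d<\theta$ is an outlier.
\item[(c)] No two unexpanded vertices near $v$ are in conflict.
\end{enumerate}

\emph{Choosing the best waypoint.} Since $v$ is expanded and $g$ is unvisited, $d(v)>r$. Let $c_0$ lie $r$ steps along a shortest path from $v$ to $g$. It is scanned, its known distance from $v$ is $r$, and
\[
d(c_0)=d(v)-r\le\theta+w-r=\theta-2w-1.
\]
By (b) it is an outlier. Let $Z$ be the set of vertices joined to $c_0$ by a path of visited outliers. As $|Z|\le K$, every vertex in or adjacent to $Z$ is within known distance $r+K=R$ of $v$. So (b) implies:
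\begin{enumerate}
\item[(d)] A visited vertex adjacent to $Z$ with $f<\theta$ or $d<\theta$ belongs to $Z$.
\end{enumerate}
Let $c$ be a scanned vertex of $Z$ with the smallest value of $d$. Then
\begin{equation}\label{eq:margin}
d(c)\le\theta-2w-1 .
\end{equation}
We also have:
\begin{enumerate}
\item[(e)] No expanded vertex $a\in Z$ has $d(a)\le d(c)$.
\end{enumerate}
Indeed, such an $a$ would have a neighbor closer to the goal. That neighbor would be scanned, and would lie in $Z$ by (d), contrary to the choice of $c$. We now find a vertex that violates (e).

\emph{Following the true route.} Let $c=p_0,p_1,\dots$ be a shortest path from $c$ to $g$. By Lemma~\ref{lem:scan} all of $C(c)$ is visited, so $g\notin C(c)$. Hence there is a least $i$ with $f(p_i)\le d(c)+i$. Since $d(p_i)=d(c)-i$, we have $\Phi(p_i)\le2d(c)$. The vertices before $p_i$ lie in $C(c)$, so $p_i$ is in or adjacent to the set $U$ of $\textsc{Scan}(c)$. Thus $p_i$ is tested.

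All neighbors of a thin tested vertex are tested, and $g$ is not. So there is a least $j\ge i$ such that $p_j$ is not thin, and $p_i,\dots,p_j$ are all tested. The vertices $p_0,\dots,p_j$ are visited and have $d\le d(c)<\theta$. They lie in $Z$ by (d), and they are unexpanded by (e). Then (c) gives $f(p_j)\le f(p_i)+(j-i)+w$. Using \eqref{eq:margin},
\[
\Phi(p_j)\le\Phi(p_i)+w\le2d(c)+w<2\theta-2w .
\]

\emph{Using the failed test.} Apply Lemma~\ref{lem:test} with $x=p_j$. The vertices before $z$ on the resulting walk are visited outliers, so they lie in $Z$. The vertex $z$ is low, so it lies in $Z$ by (d) and is expanded by (a). Either $z=p_j$, or
\[
d(z)\le2d(c)+2w+1-\theta\le d(c)
\]
by \eqref{eq:margin}. In both cases $d(z)\le d(c)$, which contradicts (e).
\end{proof}

\begin{lemma}[Cost of One Run]\label{lem:cost}
There is an absolute constant $A$ such that, under Assumption~\ref{ass:k}, Algorithm~\ref{alg:main} reaches the goal within $A(w+1)\bigl(\Delta^w\,\OPT+\Delta^{4w+3}K^3\bigr)$ moves.
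\end{lemma}

\begin{proof}
The run is finite, since each vertex is entered, expanded and tested at most once. Unless the goal is found earlier, the initial walk comes to an inlier among its $K+1$ vertices. All previous calls of \textsc{Search} have then returned, so this inlier is unentered by Lemma~\ref{lem:key}. The call made there never returns. Hence the run ends at the goal. The initial walk costs at most $2K$.

Call a vertex \emph{clean} if no outlier lies within distance $w+1$ of it. At most $2\Delta^{w+1}K$ vertices are not clean. We charge each remaining move to the innermost call that makes it, and count a test as part of its flood call. The charges fall into four groups.

\emph{Search at clean vertices.} Let $v$ be clean. If $d(v)\le w$, the tour finds the goal. Otherwise the tour reveals the vertex $u$ that lies $w+1$ steps along a shortest path to $g$. It is an inlier, and $f(u)\le d(v)-w-1<f(v)$. It is unentered, because every entered inlier is on the stack and so has $f\ge f(v)$. The first subgoal chosen by $v$ is therefore within distance $w+1$. This subgoal is an inlier, and its call never returns. So the call at $v$ is charged at most $4\Delta^w+w+1\le5\Delta^w$ moves, and it expands nothing.

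The calls at inliers are nested, so their values of $f$ are strictly decreasing integers, all at least $-w$. The first has at most $k$ calls beneath it on the stack, and consecutive stack vertices are within distance $R$. Its vertex thus has $f\le d\le\OPT+K+kR$. The total for this group is at most $5\Delta^w(\OPT+w+1+K+KR)$.

If $K=0$, every vertex is clean and the proof is complete. Assume $K\ge1$, so that $R=O((w+1)K)$.

\emph{Search at other vertices.} There are $O(\Delta^{w+1}K)$ such calls, each with one tour of cost $O(\Delta^w)$. Together they make at most $k$ recursive calls at outliers, and each makes at most one at an inlier. At most $k$ conflicts are handled in the whole run, since each contains a previously unexpanded outlier. Each recursive call or conflict requires $O(R)$ moves of travel. The total is $O(\Delta^{w+1}K(\Delta^w+R))$.

\emph{Expansions and scans.} By the preceding counts there are $O(\Delta^{w+1}K)$ expansions. Each takes $O(\Delta^r)$ moves and starts $O(\Delta^r)$ scans, giving $O(\Delta^{4w+2}K)$ scans. Each scan takes $O(K^2+\Delta K)$ moves and makes at most $(\Delta+1)K$ calls of \textsc{Flood}.

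\emph{Floods.} By Lemma~\ref{lem:thin}, thin vertices make $O(\Delta^2K^2)$ further calls of \textsc{Flood}. So there are $O(\Delta^{4w+3}K^2)$ calls in all. By \eqref{eq:testcost}, each accounts for $O((w+1)K)$ moves, including the steps to and from its vertex.

Adding the four groups and using $\OPT\ge1$ proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The agent works in rounds with budgets $\tau=1,2,4,\dots$. In one round it considers each $w\ge0$ for which $\tau_w=\lfloor\tau/(w+1)^2\rfloor$ is positive. It takes the largest integer $K\ge0$ with $2A(w+1)\Delta^{4w+3}K^3\le\tau_w$, runs a fresh copy of Algorithm~\ref{alg:main} for at most $\tau_w$ moves, and retraces those moves to $s_0$. A round costs at most $2\tau\sum_{w\ge0}(w+1)^{-2}<4\tau$.

Fix $\epsilon$ and let $w=\lfloor2\epsilon\rfloor$. Once
\[
\tau_w\ge2A(w+1)\max\{\Delta^w\,\OPT,\ \Delta^{4w+3}k_\epsilon^3\},
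\]
the run for this $w$ has $K\ge k_\epsilon$, and by Lemma~\ref{lem:cost} it reaches the goal within its budget. Summing the geometrically increasing costs up to that round proves the theorem.
\end{proof}

\subsection{Lower bound in the number of outliers}

The cubic term comes from testing about $k^2$ vertices at about $k$ moves each. We now show that every agent faces this product, at the smallest noise level that survives rounding.

\begin{theorem}[Cubic Lower Bound]\label{thm:lower}
For every sufficiently large $k$ and every randomized agent, there is an instance with maximum degree $3$, $k_{1/2}\le k$ and $\OPT=O(\log^3k)$, on which the expected cost is $\Omega(k^3/\log^7k)$.
\end{theorem}

Since $k_\epsilon\le k_{1/2}$ for $\epsilon\ge1/2$, the theorem applies to all these noise levels. Up to logarithmic factors, the instance has $k$ branches, each branch has $k$ chains, and each chain has $k$ hiding places. A core keeps the branches equidistant, so that putting the goal in one branch disturbs few distances elsewhere. Every chain without the goal contains shortcuts that justify its predictions, and the noise conceals where they are.

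\paragraph{The graph.} For an integer $m\ge2$, set
\begin{gather*}
t=2^m,\quad \beta=m-\lceil\log_2m\rceil,\quad n=2^\beta,\quad b=\beta+1,\quad M=3m+2,\quad P=mM,\quad L=2m+2,\\
J=2(P+M+m+b),\qquad H=P+M+JL+b,\qquad X=b+H+m .
\end{gather*}
Thus $t/(2m)\le n\le t/m$, $J=O(m^2)$, and $H,X=O(m^3)$. A \emph{link} is a path of a stated length with new interior vertices. A \emph{node} is a vertex that is not interior to a link. All trees below are complete and binary.
\begin{enumerate}
\item \textbf{Core.} For $1\le i\le t$, take a tree $T_i$ of depth $m$ whose edges are replaced by links of length $M$. Its root is $o_i$ and its leaves are $y_{i1},\dots,y_{it}$. Identify $y_{ij}$ with $y_{ji}$ for $i\ne j$. The \emph{level} of a node of $T_i$ is the number of links between it and $o_i$.
\item \textbf{Hub.} Take a tree $D$ of depth $m$ whose leaves are $y_{11},\dots,y_{tt}$, and a new tree $Q$ of depth $2m+1$. Join their roots by an edge. Join each $y_{ij}$ with $i<j$ to its own leaf of $Q$ by a link of length $M$.
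\item \textbf{Branches.} Join each $o_i$ by an edge to the root of a new tree $B_i$ of depth $\beta$. Join each of the $tn$ leaves of these trees to the top of its own chain by a link of length $H$, called a \emph{stem}.
\item \textbf{Chains.} A \emph{gadget} consists of an upper and a lower tree of depth $m$, with leaves $a_1,\dots,a_t$ and $a'_1,\dots,a'_t$, and a new common neighbor of $a_x$ and $a'_x$ for each $x$. For one position $x$ it also has the \emph{shortcut} edge $a_xa'_x$. A chain is a sequence of $J$ gadgets, and its \emph{top} is the first upper root. Each lower root is joined by an edge to the next upper root, and the last lower root is joined to the chain's own leaf of $Q$.
\end{enumerate}
The $2t^2$ leaves of $Q$ suffice, and all degrees are at most $3$. Crossing a gadget together with its outgoing edge takes $L$ moves by the shortcut and $L+1$ moves without it.

Let $\xi$ list the positions of all shortcuts, and call the graph $G_\xi$. For a chain $e$, obtain $G_{\xi,e}$ by deleting the $J$ shortcuts of $e$. Its goal is the upper endpoint of the shortcut deleted from the first gadget of $e$. Its start is the root of $Q$. We write $\star$ for the index of the branch that carries $e$, and $\lambda$ for the leaf of $B_\star$ at which the stem of $e$ begins.

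\paragraph{The predictions.} For $u$ in a chain of $G_\xi$, let $\sigma_\xi(u)$ be the distance along that chain from $u$ to its leaf of $Q$. Each later gadget contributes exactly $L$ to this distance. The shortcut in the gadget of $u$ saves at most one move. Hence
\begin{equation}\label{eq:sigma}
\sigma_\xi(u)-\min_{\xi'}\sigma_{\xi'}(u)\in\{0,1\},
\end{equation}
and $\sigma_\xi=JL$ at the top for every $\xi$. Define $f$ on the nodes by
\[
f(u)-X=\begin{cases}
2P & u=o_i,\\
2P-hM+2M & u\text{ at level }h\ge1\text{ of }T_i,\\
P & u\text{ in }D\text{ and not a leaf of }D,\\
P+M-h & u\text{ at height }h\text{ above the leaves of }Q,\\
2P+1+h & u\text{ at depth }h\text{ of }B_i,\\
P+M+\min_{\xi'}\sigma_{\xi'}(u) & u\text{ in a chain.}
\end{cases}
\]
At the vertex $i$ steps along a link of length $\ell$ from $u$ to $u'$, let $f$ equal
\begin{equation}\label{eq:interp}
\min\{f(u)+i,\ f(u')+\ell-i\}.
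\end{equation}
Finally put $\hat d=f+1/2$. The vertex set and the predictions depend on neither $\xi$ nor $e$.

We compute the true distances, count the large errors, and then bound the agent's chance of success.

\begin{lemma}[Distances in the Hard Instance]\label{lem:dist}
On the nodes of $G_{\xi,e}$ we have $d=X+\delta$, where
\[
\delta(u)=\begin{cases}
hM & u\text{ at level }h\text{ of }T_\star,\\
2P-hM+\eta(u) & u\text{ at level }h\text{ of }T_i,\ i\ne\star,\\
P+\dist_D(u,y_{\star\star}) & u\text{ in }D,\\
P+M-h & u\text{ at height }h\text{ above the leaves of }Q,\\
\dist_{B_\star}(u,\lambda)-b & u\text{ in }B_\star,\\
2P+1+h & u\text{ at depth }h\text{ of }B_i,\ i\ne\star,\\
\dist_e(u,g)-X & u\text{ in the chain }e,\\
P+M+\sigma_\xi(u) & u\text{ in another chain.}
\end{cases}
\]
Subscripts denote distance within the indicated part. In $T_i$ with $i\neq\star$, we put $\eta(y_{i\star})=0$, $\eta(y_{ii})=\dist_D(y_{ii},y_{\star\star})$, and $\eta=2M$ on the other leaves. At any other node of $T_i$, $\eta$ is the smaller of its values at the two children.
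\end{lemma}

\begin{proof}
The formulas agree on the nodes $y_{ij}$ that belong to two parts, and $X+\delta(g)=0$. It suffices to check two properties. First, $\delta$ changes along each edge or link by at most its length, which gives $X+\delta\le d$. Second, from every node other than $g$ it falls by the full length of some edge or link, which gives $X+\delta\ge d$.

The first property is immediate within $T_\star$, $D$, $Q$, each $B_i$ and each chain. In $T_i$ with $i\ne\star$, we have $0\le\eta\le2M$. A parent $u$ and its child $u'$ thus satisfy $\delta(u)-\delta(u')=M+\eta(u)-\eta(u')\in[-M,M]$. The remaining connections are as follows.
\begin{itemize}
\item The roots of $Q$ and $D$ have values $P+m+1$ and $P+m$.
\item A node $y_{ij}$ with $i\ne j$ has value $P$ or $P+2M$, and its leaf of $Q$ has value $P+M$.
\item The node $o_\star$ and the root of $B_\star$ have values $0$ and $-1$. For $i\ne\star$ we have $\eta(o_i)=0$, so $o_i$ and the root of $B_i$ have values $2P$ and $2P+1$.
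\item The stem of $e$ joins the values $-b$ and $m-X=-b-H$. Every other stem joins a value in $[-b,2P+b]$ to the value $P+M+JL=H-b$. The difference lies in $[0,H]$, because $H\ge2P+2b$.
\item The distance from $g$ along the chain $e$ to its leaf of $Q$ is $J(L+1)-m$. This equals $X+P+M$ by the choice of $J$. So in every chain the last lower root has value $P+M-1$, and the adjacent leaf of $Q$ has value $P+M$.
\end{itemize}

For the second property, $\delta$ falls at full rate along the following routes. From $T_\star$, go to $o_\star$, through $B_\star$ to $\lambda$, and along the stem into $e$. From $B_\star$ go toward $\lambda$, and from $e$ go toward $g$. From $D$ go toward $y_{\star\star}$. From $Q$ go to its root and on to the root of $D$. From any other chain go toward $Q$. For $i\ne\star$, go from $B_i$ toward $o_i$, and from a non-leaf node of $T_i$ to a child with the same value of $\eta$. Each leaf of $T_i$ lies in $T_\star$, or lies in $D$, or has value $P+2M$ and a link to $Q$.
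\end{proof}

\begin{lemma}[Few Large Errors]\label{lem:few}
Every instance $G_{\xi,e}$ has $k_{1/2}=O(m^2t)$ and $\OPT=O(m^3)$.
\end{lemma}

\begin{proof}
A vertex with $d-f\in\{0,1\}$ has $|\hat d-d|=1/2$ and is not counted by $k_{1/2}$. Compare Lemma~\ref{lem:dist} with the definition of $f$. On the chains other than $e$, \eqref{eq:sigma} gives $d-f\in\{0,1\}$, with $d=f$ at the tops. At every remaining node $d=f$, except possibly in the following places:
\begin{itemize}
\item the $O(mt)$ nodes of $T_\star$, of $D$, and of the paths in each $T_i$ from $o_i$ to $y_{i\star}$ and to $y_{ii}$;
\item the fewer than $2n$ nodes of $B_\star$;
\item the fewer than $5tJ$ vertices of the chain $e$.
\end{itemize}
On a link, $d$ obeys the same rule \eqref{eq:interp} as $f$, so the two agree on the link if they agree at its ends. The nodes of the first kind meet $O(mt)$ links, each of length $M$. Those of the other two kinds meet only the $n$ stems of $B_\star$. The total is $O(mtM+nH+tJ)=O(m^2t)$. Finally, $\OPT=X+P+m+1$.
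\end{proof}

\begin{lemma}[Shortcuts Are Hard to Find]\label{lem:hide}
Choose the chain $e$ and all shortcut positions independently and uniformly. A deterministic agent reaches the goal of $G_{\xi,e}$ within $N$ moves with probability at most $2N/(t^2n)$.
\end{lemma}

\begin{proof}
Regard the agent as a map from histories to moves, extended arbitrarily to histories on which it is undefined. Run it for $N$ moves on $G_\xi$, with no goal. Say that it \emph{inspects} position $x$ of a gadget when it visits $a_x$ or $a'_x$. Say that it \emph{hits} the gadget when it inspects the position of the shortcut.

The observations in $G_\xi$ and $G_{\xi,e}$ differ only on visits to endpoints of the shortcuts of $e$, and the goal is one of these endpoints. So the agent can succeed on $G_{\xi,e}$ only if its run on $G_\xi$ hits a gadget of $e$. This run is independent of $e$. The success probability is therefore at most the expected number of gadgets hit, divided by $tn$.

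Fix a gadget and condition on the shortcut positions in all other gadgets. Let $x_1,\dots,x_q$ be the distinct positions of this gadget that the agent would inspect, in order, during $N$ moves if its shortcut were absent. The actual run agrees with that run until it hits the gadget. So a hit has probability $q/t$. The actual run inspects at least $i$ positions if the shortcut is at $x_i$, and $q$ positions if it is at none of them. The expected number of inspected positions is thus at least
\[
\frac1t\Bigl(\frac{q(q+1)}2+(t-q)q\Bigr)\ge\frac q2 .
\]
Hence the probability of a hit is at most $2/t$ times the expected number of positions inspected in the gadget. Remove the conditioning and sum over all gadgets. Each move inspects at most one position, so the expected number of gadgets hit is at most $2N/t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:few}, $k_{1/2}\le A'm^22^m$ for an absolute constant $A'$. Take the largest $m$ with $A'm^22^m\le k$. Then $m=\Theta(\log k)$ and $t=\Theta(k/\log^2k)$. Apply Lemma~\ref{lem:hide} with $N=t^2n/4$. Every deterministic agent fails to reach the goal within $N$ moves with probability at least $1/2$, so its expected cost on the random instance is at least
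\[
\frac{t^2n}8\ge\frac{t^3}{16m}=\Omega\Bigl(\frac{k^3}{\log^7k}\Bigr).
\]
Averaging over the coins of a randomized agent, as in Yao's principle \cite{yao1977}, gives a fixed pair $(\xi,e)$ with the same bound.
\end{proof}

\subsection{Lower bound in the noise level}

The first term of Theorem~\ref{thm:upper} is needed even when there are no outliers. For $\epsilon<1/2$ it is $O(\OPT)$, and there is nothing to prove.

\begin{theorem}[Optimality of the Lookahead]\label{thm:noise}
Let $\epsilon\ge1/2$, $w=\lfloor2\epsilon\rfloor$, $\Delta\ge6$ and $q=\lfloor\Delta/2\rfloor-1$. For every randomized agent there are instances with maximum degree at most $\Delta$, $k_\epsilon=0$ and arbitrarily large $\OPT$, on which the expected cost is at least
\[
\frac{q^w}{2(w+1)^2}\cdot\OPT .
\]
\end{theorem}

\begin{proof}
Take the undirected de Bruijn graph on the words of length $w$ over $q$ letters. Two distinct words are adjacent if one is obtained from the other by deleting the first letter and appending a letter. This graph has $q^w$ vertices, degree at most $2q$, and diameter at most $w$. Fix an \emph{entry} vertex. For some $h\le w$, the set $S$ of vertices at distance $h$ from the entry has size at least $q^w/(w+1)$.

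Take $N$ copies, and choose in each an \emph{exit} from $S$, independently and uniformly. Join each exit to the next entry, and the last exit to a new vertex $g$. Start at the first entry. The degree is at most $2q+2\le\Delta$, and $\OPT=N(h+1)$. The exit of copy $i$ is at distance $z_i=1+(N-i)(h+1)$ from $g$, and $z_i\le d\le z_i+w$ throughout that copy. Predict $z_i+w/2$ on copy $i$, and $0$ at $g$. These predictions are not random, and $k_\epsilon=0$.

Until the agent visits the exit of a copy, the exit is uniform among the unvisited vertices of $S$ in that copy. So in expectation the agent visits, and must then leave, at least $|S|/2$ vertices in each copy. Its expected cost is at least $N|S|/2$, and some choice of exits attains this. The bound follows from $N\ge\OPT/(w+1)$.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:upper} depends on the predictions only through the counts $k_\epsilon$, and it holds for the best $\epsilon$ in hindsight. The sizes and locations of the large errors do not matter, nor does the number of vertices. In the other direction, the hard instances of Theorem~\ref{thm:lower} have polylogarithmic $\OPT$. They therefore exclude every bound of the form $\mathrm{poly}(\OPT)\cdot(1+k_\epsilon)^{3-\gamma}$ with $\gamma>0$ and $\epsilon\ge1/2$.

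The upper bound extends to observable integer edge lengths between $1$ and $\ell$. Subdivide each edge, and extend $\hat d$ to the new vertices by the rule \eqref{eq:interp}. A new vertex has error at most $\epsilon$ whenever both ends of its edge do, so $k_\epsilon$ grows by a factor of at most $\Delta\ell$. The agent simulates a walk on the subdivided graph, and moves only when the simulation has crossed an entire original edge.

No such bound holds for general directed graphs. Take a complete binary tree of depth $h$, directed away from the root, add an arc from each leaf to the root, and put the goal at a random leaf. The prediction $2h+1-i$ at depth $i$ is exact except at the $h+1$ vertices on the path to the goal. Yet an agent starting at the root must try $2^{h-1}$ leaves or more in expectation.

Three points are not settled here. A factor of $\log^7k$ separates our two bounds in $k$. We have not optimized the power of $\Delta$ that multiplies $k^3$. Finally, Theorem~\ref{thm:lower} uses noise in an essential way, and we do not claim that the exponent $3$ is optimal when $\epsilon<1/2$.

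\section{Related Work}

Our problem belongs to the study of algorithms with predictions. Parts of the method have precedents in heuristic search and property testing.

\subsection{Graph searching with predictions}
The closest work is that of Banerjee et al.\ \cite{banerjee2023}. In our notation, they obtain cost $(1+\gamma)\OPT+O(\Delta k_0/\gamma)$ on unknown trees for any constant $\gamma>0$, and a lower bound of $\Omega(\Delta k_0)$. When the graph and all predictions are known in advance, they obtain $\OPT+2^{O(\alpha)}k_0^2$ in doubling dimension $\alpha$. We use their principle of judging a possible location of the goal by the number of errors it would imply. The footprint is a set of such witnesses that can be found by walking, in the presence of cycles and noise.

DePavia et al.\ \cite{depavia2024} allow weighted and directed graphs. Their exploration cost is at most $\OPT+\mathcal E_1^-+|V|\,\mathcal E_\infty^+$, where $\mathcal E_1^-$ is the total underestimate and $\mathcal E_\infty^+$ is the largest overestimate. They also treat relative errors on trees. If a constant fraction of the predictions are off by a constant, both their absolute-error bound and the count $k_0$ are $\Omega(|V|)$, while $k_\epsilon$ can be zero for a constant $\epsilon$.

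\subsection{Heuristic search with inaccurate estimates}
The analysis of heuristics with bounded additive error goes back to Pohl \cite{pohl1970}, who counted vertex expansions in trees and found a cost exponential in the error bound. Real-time search \cite{korf1990} charges for movement, as we do, and Sturtevant and Bulitko \cite{sturtevant2016} prove lower bounds on the revisits made by its standard algorithm. Away from outliers, our search procedure is a form of the enforced hill-climbing of Hoffmann and Nebel \cite{hoffmann2001}, which looks ahead until it sees a better estimate. The repair procedure keeps this lookahead from becoming exponential in $k$.

\subsection{Search with unreliable directions}
In a related family of models, a vertex points toward the target and does not estimate its distance. Boczkowski et al.\ \cite{boczkowski2021} study walking in trees with random, permanent faults in these pointers. Dereniowski et al.\ \cite{dereniowski2019} study queries with erroneous answers in a known graph, and Dinitz and Dong \cite{dinitz2026} study queries in a known tree with a predicted target.

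\subsection{Violation matchings and glued trees}
Covering the violations of a pairwise constraint by a maximal matching is a standard device in monotonicity and Lipschitz testing \cite{fischer2002,jha2013}. Our handling of conflicts is an online use of it. Two binary trees joined at their leaves appear in the study of quantum walks \cite{childs2002}. Our gadget adds one edge whose effect on distances is within the noise.

\section{Conclusion}

We have shown that a distance predictor with bounded noise and $k$ arbitrary errors guides an agent to its goal in $O(\OPT+k^3)$ moves on every undirected graph of bounded degree. The agent descends while it can, and otherwise explores through the few vertices whose footprints are small. For every noise level that rounding cannot remove, no agent achieves a smaller exponent of $k$, or a smaller power of the degree in the coefficient of $\OPT$.

Natural next steps are to close the logarithmic gap, to find the exact joint dependence on the degree and the number of outliers, and to allow arbitrary real edge lengths.

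\end{document}
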